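# Almost sure lower bounds for the oscillation modulus of the multivariate empirical process

Claude

*Autonomous unpublished manuscript*

**Abstract:** Einmahl and Ruymgaart (1987) proved strong laws for the oscillation modulus of the $d$-variate empirical process over rectangles of volume at most $a_n$. Their constants do not depend on $d$, involve the continuous density $f$ only through its maximum $M$, and in the Gaussian range are shared by the one-sided moduli. None of these three properties extends to lower limits. Let $a_n\downarrow$, $na_n\uparrow$, $a_n\ge n^{-1/(3d)}$ and $\Delta_n=(\log(e/a_n))^{d-1}/(a_n\log\log n)$. When $\Delta_n\to\infty$ we find the a.s. liminf and, for the uniform law, its second-order term. When $\Delta_n$ is bounded and $f>0$ we find its exact order, explicitly for $d\le2$ and through the small ball function of the Brownian sheet for $d\ge3$. For $f>0$, $\Delta_n\to\infty$ and regular $a_n$, the one-sided liminf solves a variational problem. If $M\le2$, its value is $\int f^{1/2}$ instead of $M^{1/2}$ in a narrow range of $a_n$ that exists only for $d\ge2$. Finally, at the critical volumes $a_n=n^{-k/(k-1)}$, $k=2,3,\dots$, the limsup of Einmahl and Ruymgaart is a limit if and only if $d\ge2$.

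**Keywords:** multivariate empirical process, oscillation modulus, lower limits, small ball probabilities.

## 1. Introduction

A limsup law for the oscillation modulus tells how rough the empirical process can be, but not how smooth it can be infinitely often. Einmahl and Ruymgaart (1987), cited as ER, treat five ranges of volumes. They obtain only a limsup in the first range, and at the critical exponents of the last. We study the corresponding lower limits. Section 2 contains the probability inequalities, Section 3 the main results, and Section 4 some explicit cases and the critical exponents.

Let $X_1,X_2,\dots$ be i.i.d. on $I^d=[0,1]^d$. Their law $F$ has a continuous density $f$ with maximum $M$. Put $U_{n,F}=n^{1/2}(F_n-F)$, where $F_n$ is the empirical measure. Rectangles $R=R_1\times\dots\times R_d$ are closed and axis-parallel, with volume $|R|$. For a function $X$ of rectangles in $I^d$ write
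$$\omega(X,a)=\sup_{|R|\le a}|X(R)|,\qquad \omega^\pm(X,a)=\sup_{|R|\le a}\pm X(R),$$
and let $\omega_{n,F}$, $\omega^\pm_{n,F}$ be these moduli for $X=U_{n,F}$. We abbreviate $\ell_2=\log\log n$, $\ell_3=\log\ell_2$, $\ell_4=\log\ell_3$.

ER's case (a) states that if $a_n\downarrow0$, $na_n\uparrow$ and $\log(1/a_n)/\ell_2\to c_0<\infty$, then
$$\limsup_{n\to\infty}\frac{\omega_{n,F}(a_n)}{(a_n\ell_2)^{1/2}}=(2(1+c_0)M)^{1/2}\quad\text{a.s.},\tag{1.1}$$
and their Theorem 3.2 gives the same value for $\omega^\pm_{n,F}$. Except in Section 4.3 we assume that, for large $n$,
$$a_n\downarrow,\qquad na_n\uparrow,\qquad n^{-1/(3d)}\le a_n\le1.\tag{1.2}$$
This includes all of case (a) and part of case (b). The relevant quantities are
$$L(a)=\log(e/a),\qquad N(a)=a^{-1}L(a)^{d-1},\qquad \Delta_n=N(a_n)/\ell_2 .$$

One example shows how much the lower limits differ from (1.1). Let $d\ge2$, $0<f\le2$ and $a_n=\ell_3^{\alpha}/\ell_2$ with $d-2<\alpha<d-1$. Then a.s.
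$$\liminf_{n\to\infty}\frac{\omega_{n,F}(a_n)}{(2(d-1-\alpha)a_n\ell_4)^{1/2}}=M^{1/2},\qquad 
\liminf_{n\to\infty}\frac{\omega^\pm_{n,F}(a_n)}{(2(d-1-\alpha)a_n\ell_4)^{1/2}}=\int f^{1/2}.\tag{1.3}$$

For $d=1$, Mason, Shorack and Wellner (1983) give the liminf in the normalization of (1.1). Finer lower laws for Wiener increments are due to Csáki and Révész (1979) and Grill (1991). Lacey (1989) and Zhang (1996) study lower limits for the two-parameter Wiener process over hyperbolic regions, the latter including a transition to the small ball regime of Talagrand (1994). Our first-order law, Theorem 3.1(a), is of this familiar type. Gao and Li (2007) obtain small ball estimates for windows of one fixed shape. Limit laws for rectangular scans, as in Sharpnack and Arias-Castro (2016), concern probabilities bounded away from zero.

Our contribution is for $d\ge2$. It consists of lower tail estimates of exact order over all shapes, uniform in the volume, the resulting laws in Theorem 3.1(b) and (c), and the variational law in Theorem 3.2. The mechanism behind the last is akin to entropic repulsion; see Bolthausen, Deuschel and Zeitouni (1995).

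We end this section with the standard tools. Let $W_F$ be Gaussian white noise with control measure $F$, and $B_F(R)=W_F(R)-F(R)W_F(I^d)$. The subscript is omitted when $F$ is uniform. For closed symmetric convex sets $K,K'$ the following hold.

- **Anderson (1955).** Shifting a centered Gaussian process, or increasing its covariance, does not increase the probability of $K$. In particular $P(B_F\in K)\ge P(W_F\in K)$. Since $\operatorname{Var}B_F(\varphi)=\min_t\int(\varphi-t)^2f$, the covariance of $B_F$ lies between $\min f$ and $M$ times that of $B$.
- **Royen (2014).** A centered Gaussian law satisfies $P(K\cap K')\ge P(K)P(K')$.
- **Cameron–Martin.** If $f>0$, $g$ is bounded, $\int g=0$ and $h(R)=\int_Rg$, then $P(B_F-h\in K)\ge\exp(-\frac12\int g^2/f)\,P(B_F\in K)$.

As in ER, rectangles can be viewed as lower orthants in dimension $2d$. The multiparameter Lévy inequality (Paranjape and Park (1973)) then gives, for every rectangle $T$,
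$$P\Big(\sup_{R\subset T}|W_F(R)|>x\Big)\le2\cdot4^d\,\bar\Phi\big(x/F(T)^{1/2}\big),\tag{1.4}$$
where $\bar\Phi$ is the standard normal tail.

## 2. Fundamental inequalities

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$ up to and including Inequality 2.2. Later they may also depend on $f$, on the sequence $(a_n)$ and on fixed parameters. Put
$$G(a,\lambda)=-\log P\big(\omega(B,a)\le\lambda a^{1/2}\big),\qquad 0<a\le1.$$

We use the covering from ER's Inequality 3.1, keeping track of its mesh. For $0<\eta\le1$ there is a family $\mathcal C(a,\eta)$ of rectangles of volume at most $(1+\eta)a$ such that every rectangle of volume at most $a$ lies in one of them, and
$$\#\mathcal C(a,\eta)\le C\eta^{1-2d}N(a).\tag{2.1}$$
Indeed, enlarge the given rectangle to volume $a$ and put $b=(1+\eta)^{1/(2d)}$. Round its side lengths up to $b^{-k_i}$, $k_i\in\mathbb N_0$. Round its left endpoints down to multiples of $(b-1)b^{-k_i}$, take sides of length $b^{1-k_i}$, and intersect with $I^d$. The sum of the $k_i$ takes at most $d$ values. Hence there are at most $C(L(a)/\eta)^{d-1}$ shapes, each in at most $C\eta^{-d}/a$ positions.

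For fixed $\eta,\gamma$ and $j\le d-1$, the same count shows that $O(N(a)L(a)^{-j})$ members have $j$ or more sides of length at least $\gamma$.

In the other direction we need independence between rectangles of different shapes, although these cross each other. Let
$$Z(R)=W\Big(\bigotimes_{i=1}^d(1_{R_i}-|R_i|)\Big)$$
be the Brownian pillow.

**Lemma 2.1.** *Let $J,p\ge1$ and $k\ge0$ be integers. There are at least $c(1+k/p)^{d-1}$ partitions of $I^d$, each into $J2^k$ rectangular blocks of equal volume, with the following property. Cut each side of each block $T$ into $2^p$ equal parts, producing $2^{pd}$ cells. For rectangles $R$ that are unions of cells of $T$,*
$$B(R)=|T|^{1/2}Z_T(R)+V_T(R).$$
*Here the $Z_T$ are pillows transported affinely to $T$. They are independent over all blocks of all partitions, and the family $(V_T)$ is independent of them.*

**Proof.** First let $J=1$. Use the partitions into dyadic rectangles with sides $2^{-s_i}$, where $s_1,\dots,s_{d-1}$ are multiples of $dp$ in $[0,k/d]$ and $\sum s_i=k$. For distinct such $s,s'$ there is an $i$ with $s_i'\ge s_i+p$.

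Let $E_T\subset L^2(I^d)$ be the span of the indicators of the cells of $T$. Let $H_T\subset E_T$ consist of the functions with integral zero along all axis-parallel lines. We claim that $H_{T'}\perp E_T$ for $T'\ne T$. Within one partition the supports are disjoint. Otherwise take $i$ as above, with $T'$ of shape $s'$. Functions in $E_T$ are constant on each segment that crosses $T'$ in direction $i$, and functions in $H_{T'}$ integrate to zero there. This proves the claim.

Let $\pi_T$ be the orthogonal projection on $H_T$. Then $W(\pi_T1_R)$ is a scaled pillow, and $1_R-\pi_T1_R-|R|$ is orthogonal to every $H_{T'}$. Since $B(R)=W(1_R-|R|)$, the assertion follows. For general $J$, make the same construction in each of $J$ equal slabs. □

Taking $J=1$, conditioning on $(V_T)$ and applying Anderson's inequality, we get
$$G(a,\lambda)\ge c\,2^k(1+k/p)^{d-1}\Big\{-\log P\Big(\max_R|Z(R)|\le\lambda(2^ka)^{1/2}\Big)\Big\}.\tag{2.2}$$
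The maximum is over rectangles of volume at most $2^ka$ with vertices on the grid $2^{-p}\mathbb Z^d$.

**Inequality 2.1.** *There is $\lambda_0=\lambda_0(d)$ such that for $\lambda_0\le\lambda\le L(a)$,*
$$G(a,\lambda)\asymp N(a)\,\lambda^{4d-3}e^{-\lambda^2/2}.$$
*The upper bound holds for all $\lambda\ge\lambda_0$.*

**Proof.** For the upper bound apply (1.4) to each member of $\mathcal C(a,\lambda^{-2})$. Each exceedance probability is at most $C\lambda^{-1}e^{-\lambda^2/2}\le\frac12$. Now use (2.1) and the inequalities of Royen and Anderson.

For the lower bound let $q=2^p$ be the least power of two with $q\ge\lambda^{12}$. Choose $k$ so that $\alpha=2^ka\in(\frac12q^{-d/2},q^{-d/2}]$. We have $k\ge0$ for large $\lambda_0$, because $a\le e^{1-\lambda}$.

On the rectangles of volume $\alpha$ in $\mathbb R^d$, with lower vertex $s$, consider
$$\rho(R,R')=|R\triangle R'|/\alpha,\qquad d\nu=\alpha^{-1}ds\prod_{i<d}d\log|R_i| .$$
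Both are invariant under translations and volume-preserving diagonal maps. Reducing to the unit cube shows that a ball of radius $t\le3/2$ has measure $\asymp t^{2d-1}$.

The rectangles inside $I^d$ with all sides in $[q^{-2/3},q^{-1/3}]$ have measure $\asymp\alpha^{-1}p^{d-1}$. Let $\mathcal R$ be a maximal $A\lambda^{-2}$-separated set of these, where $A\ge1$ will be fixed. Then
$$c\,\alpha^{-1}p^{d-1}(\lambda^2/A)^{2d-1}\le\#\mathcal R\le\lambda^C .$$
At most $Ci^{2d-1}$ members lie within distance $\min(1,iA\lambda^{-2})$ of a given one.

Let $\tilde R$ be the largest grid rectangle inside $R$, and $E_R=\{Z(\tilde R)>\lambda\alpha^{1/2}\}$. Since
$$\operatorname{Var}Z(\tilde R)=\prod|\tilde R_i|(1-|\tilde R_i|)\ge\alpha(1-3d\lambda^{-4}),$$
we have $P(E_R)\ge\bar\Phi(\lambda)/2$. The pillow is a projection of $W$, so
$$\operatorname{Var}\big(Z(\tilde R)+Z(\tilde R')\big)\le\|1_R+1_{R'}\|_2^2=\alpha(4-\rho(R,R')).$$
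Thus $P(E_R\cap E_{R'})\le\bar\Phi(\lambda)e^{-\lambda^2\rho(R,R')/8}$, and
$$\sum_{R'\ne R}P(E_R\cap E_{R'})\le\bar\Phi(\lambda)\Big(C\sum_{i\ge1}(i+1)^{2d-1}e^{-iA/8}+\lambda^Ce^{-\lambda^2/8}\Big)\le\tfrac14\bar\Phi(\lambda)$$
if first $A$ and then $\lambda_0$ are taken large. By Bonferroni's inequality the expression in braces in (2.2) is at least $\#\mathcal R\,\bar\Phi(\lambda)/4$. Finally, $2^k/\alpha=1/a$ and $k+p\ge cL(a)$. □

For small $\lambda$ the Brownian sheet enters. Write $\|X\|=\omega(X,1)$ and
$$\phi(\epsilon)=-\log P(\|W\|\le\epsilon),\qquad \chi(y)=\frac{\phi(y^{-1/2})}{y(\log y)^{d-1}},\quad y\ge4 .$$
The norm $\|W\|$ is within a factor $2^d$ of the supremum norm of the sheet. By Bass (1988) and Dunker et al. (1999),
$$c(\log y)^{d-1}\le\chi(y)\le C(\log y)^d.\tag{2.3}$$
For $d=1$ we have $\chi\asymp1$. For $d=2$, Talagrand (1994) gives $\chi(y)\asymp(\log y)^2$. Bilyk, Lacey and Vagharshakyan (2008) improve the lower bound for $d\ge3$. The next result does not require the order of $\chi$.

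**Inequality 2.2.** *There is $\lambda_1=\lambda_1(d)\le\frac12$ such that for $0<\lambda\le\lambda_1$ and $0<a\le1$,*
$$G(a,\lambda)\asymp N(\lambda^2a)\,\chi(\lambda^{-2}).$$
*Moreover,*
$$\chi(y')\asymp\chi(y)\quad\text{for }4\le y\le y'\le y^2.\tag{2.4}$$

**Proof.** We show that for small $\lambda$,
$$G(a,\lambda)\asymp N(\lambda^2a)\chi(y)\quad\text{for every }y\in[\lambda^{-1/2},\lambda^{-1}].\tag{2.5}$$
The left side does not involve $y$. Hence (2.5) implies (2.4) for large $y$, and (2.4) is trivial for bounded $y$. The first assertion then follows too.

Give level $r$ to the Haar functions on $I$ with support of length $2^{-r}$, and level $0$ to the constant. Tensor products have levels $r\in\mathbb N_0^d$, with at most $2^{d+|r|}$ functions at level $r$, where $|r|=\sum r_i$. Let $W_r$ be the part of the expansion of $W$ at level $r$, and $\xi_r$ its largest absolute coefficient. Only boundedly many functions of one level have nonzero integral over $R$, so
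$$|W_r(R)|\le C2^{-|r|/2}\xi_r\prod_i\min(1,2^{r_i}|R_i|).\tag{2.6}$$

*Lower bound.* The noise $W$ is the sum of $Z$ and $2^d-1$ further independent terms, each a pillow of lower dimension times Lebesgue measure. By (2.3), keeping those terms below $2^{-d-1}\epsilon$ costs $o(\phi(\epsilon))$ in $-\log P$. Therefore, for small $\epsilon$,
$$P(\|Z\|\le\epsilon/2)\le e^{-\phi(\epsilon)/2}.$$

Take $\epsilon=y^{-1/2}$ and $p=\lceil2\log_2y\rceil$. Write $Z=Z'+Z''$, where $Z'$ comprises the levels with all $r_i<p$. The two parts are independent, and $\|Z'\|$ is the maximum of $|Z|$ over grid rectangles. By (2.6), $E\|Z''\|\le Cp^d2^{-p/2}\le\epsilon/8$. Hence
$$P(\|Z'\|\le\epsilon/4)\le2e^{-\phi(\epsilon)/2}\le e^{-\phi(\epsilon)/4}.$$
Choose $k$ with $16y\lambda^2a<2^{-k}\le32y\lambda^2a$. Then $2^ka\ge1$ and $\lambda(2^ka)^{1/2}\le\epsilon/4$. Now (2.2) gives
$$G(a,\lambda)\ge c2^ky(k+p)^{d-1}\chi(y)\ge cN(\lambda^2a)\chi(y).$$

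*Upper bound.* Put $w=\lfloor\log_2y\rfloor$ and $h=\lfloor w/(d+1)\rfloor$. Let $u$ be an integer with
$$w\le u\le5w+\log_2(1/a).\tag{2.7}$$
Divide the levels into cubes $s+[0,h)^d$, $s\in h\mathbb N_0^d$. Call a cube central if it meets $\{r:\,||r|-u|\le h\}$. There are at most $C(u/h)^{d-1}$ central cubes, and each has $u-w\le|s|\le u+h$. We impose two sets of conditions.

1. For each central cube choose $s'\le s$ in $\mathbb N_0^d$ with $|s'|=u-w$. Require $\sup_{R\subset T}|W(R)|\le2^{-u/2}$ for every dyadic $T$ with sides $2^{-s_i'}$.
2. For each level outside the central cubes, with $j=|r|-u$, require $\xi_r\le2^{j/2}|j|^{-d-2}$.

In terms of $-\log P$, condition 1 costs $2^{u-w}\phi(2^{-w/2})\le C2^uw^{d-1}\chi(y)$ per cube. Condition 2 costs at most $C|j|$ per coefficient when $j<0$, and $C\exp(-2^{j-1}j^{-2d-4})$ when $j>0$. Its total cost is therefore at most $C2^uu^{d-1}$. By Royen's inequality all conditions hold with probability at least $\exp(-C2^uu^{d-1}\chi(y))$.

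Suppose that they hold and that $0<|R|\le a$. For $z$ running over a translate of $\mathbb Z^d$ and $t\ge1$,
$$\sum_{z:\ \sum z_i\le t}\ \prod_i\min(1,2^{z_i})\le Ct^d,\tag{2.8}$$
since at most $C(t+m)^d$ of these $z$ have negative parts summing to at most $m$. Use this with $z_i=r_i+\log_2|R_i|$. By (2.6) and (2.7), the noncentral levels with $|r|=u+j$ contribute at most $C2^{-u/2}j^{-2}$ to $|W(R)|$.

Next, the projection of $1_{R_i}$ on the levels $[s_i,s_i+h)$ is a step function with boundedly many steps. It is supported in at most two dyadic intervals of length $2^{-s_i}$, and is bounded by $\min(1,2^{s_i+h}|R_i|)$. By condition 1, a central cube thus contributes at most
$$C2^{-u/2}\prod_i\min(1,2^{s_i+h}|R_i|).$$
These products have bounded sum, by (2.8) with $z_i=(s_i+h+\log_2|R_i|)/h$.

Consequently $\omega(W,a)\le C_12^{-u/2}$ with $C_1=C_1(d)$. For small $\lambda$, the least $u$ with $C_12^{-u/2}\le\lambda a^{1/2}$ satisfies (2.7), and $2^uu^{d-1}\asymp N(\lambda^2a)$. Anderson's inequality completes the proof. □

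For one-sided events Anderson's inequality is unavailable, and the increment over a large rectangle has to be taken into account.

**Inequality 2.3.** *Fix a rectangle $S$ with $|S|>0$ and a set of $j\le d-1$ coordinate directions. Suppose that $f$ has average at least $\sigma^2>0$ on every $j$-dimensional section of $S$ in these directions; for $j=0$ the sections are points. For each $\epsilon>0$ there is $c>0$ such that, for all small $a$, all $x>0$ and all $z\ge0$,*
$$P\Big(\omega^+(B_F,a)\le x,\ \frac{aB_F(S)}{|S|}\ge x-z\Big)\le\exp\Big\{-\frac{cN(a)}{L(a)^{j}}\,\bar\Phi\Big(\frac{(1+\epsilon)z+\epsilon x}{\sigma a^{1/2}}\Big)\Big\}.$$

**Proof.** Restrict $B_F$ to subrectangles of $S$ that have full length in the $j$ directions. After rescaling this is a process $X$ on $I^m$, $m=d-j$. If $\varphi$ depends only on the other $m$ coordinates, then
$$\operatorname{Var}B_F(\varphi1_S)\ge\min_t\int_S(\varphi-t)^2f\ge\sigma^2\min_t\int_S(\varphi-t)^2 .$$
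On any finite family of rectangles we may therefore write $X=\sigma|S|^{1/2}B+Y$, where $B$ is the uniform bridge on $I^m$ and $Y$ is independent of $B$.

Apply Lemma 2.1 in dimension $m$. Fix $\delta\in(0,1)$ and then $p$ with $(1-2^{-p})^m\ge1-\delta$. For small $a$ we can choose $J\le2/\delta+1$ and $k$ so that cells correspond to subrectangles of $S$ of volume $a'\in[(1-\delta)a,a]$. There are at least $cN(a)L(a)^{-j}$ blocks in all. The pillow part of a cell has variance at least $(1-\delta)^2\sigma^2a$.

Condition on $Y$ and $(V_T)$. This determines every $X(T)$, because $Z_T(T)=0$. The event in question is impossible unless the numbers $x-2^{-pm}X(T)$ are all nonnegative and have mean at most $z+\delta x$ in each partition. By Markov's inequality, a fraction at least $\delta/2$ of them are then at most $(1+\delta)(z+\delta x)$.

Each such block has a cell whose conditional mean is at least $x-(1+\delta)(z+\delta x)$. The values of these cells, one for each block, are conditionally independent. Each exceeds $x$ with probability at least
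$$\bar\Phi\Big(\frac{(1+\delta)(z+\delta x)}{(1-\delta)\sigma a^{1/2}}\Big).$$
Taking $\delta$ small gives the result. □

## 3. Application to the oscillation modulus

By Csörgő and Horváth (1988), on a suitable probability space there are i.i.d. copies $B^{(i)}$ of $B_F$ such that $B_n=n^{-1/2}\sum_{i\le n}B^{(i)}$ satisfies
$$\|U_{n,F}-B_n\|=O\big(n^{-1/(4d)}(\log n)^{3/2}\big)\quad\text{a.s.}$$
Under (1.2) this is $o(\delta_n)$, where $\delta_n=a_n^{1/2}/\log n$. Let $\omega^*$ denote any of the three moduli, and put $n_k=\lfloor\exp k^{1/5}\rfloor$.

**Lemma 3.1.** *Assume (1.2).*

*(i) If $P(\omega^*(B_F,a_n)\le x_n)\ge(\log n)^{\epsilon-1}$ for some $\epsilon\in(0,1)$ and all large $n$, then a.s. $\omega^*_{n,F}(a_n)\le x_n+\delta_n$ infinitely often.*

*(ii) Almost surely, for all large $k$ and $n_{k-1}<n\le n_k$,*
$$\omega^*_{n,F}(a_n)\ge\omega^*(B_{n_k},a_{n_k})-\delta_n,\qquad a_n/a_{n_k}=1+O((\log n)^{-4}).$$

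**Proof.** By (1.4) and (2.1),
$$P\big(\omega(B_F,a_n)>C(a_n\log n)^{1/2}\big)\le n^{-2}.\tag{3.1}$$
For (i) take $m_k=\lfloor\exp k^{1+\epsilon}\rfloor$. The normalized sums of the $B^{(i)}$ over $(m_{k-1},m_k]$ are independent copies of $B_F$, and $\sum(\log m_k)^{\epsilon-1}=\infty$. So infinitely many of them have modulus at most $x_{m_k}$. By (3.1), the earlier summands contribute $O((m_{k-1}a_{m_k}\log m_k/m_k)^{1/2})=o(\delta_{m_k})$ a.s.

For (ii), note that $(n_k-n)/n=O((\log n)^{-4})$. By (3.1) and the Borel–Cantelli lemma, the summands in $(n,n_k]$ contribute $O(a_n^{1/2}(\log n)^{-3/2})$. The rest follows from (1.2). □

Since $\sum(\log n_k)^{-6}<\infty$, events of probability at most $(\log n)^{-6}$ occur only finitely often along $(n_k)$.

**Theorem 3.1.** *Let $f$ be continuous with maximum $M$, and assume (1.2).*

*(a) If $\Delta_n\to\infty$, then*
$$\liminf_{n\to\infty}\frac{\omega_{n,F}(a_n)}{(2a_n\log\Delta_n)^{1/2}}=M^{1/2}\quad a.s.$$

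*(b) If $\Delta_n\to\infty$ and $F$ is uniform, then*
$$\liminf_{n\to\infty}\Big\{\frac{\omega_{n,F}(a_n)^2}{a_n}-2\log\Delta_n-(4d-3)\log\log\Delta_n\Big\}$$
*is a.s. a finite constant, bounded in absolute value in terms of $d$ alone.*

*(c) If $\Delta_n$ is bounded and $f>0$, then $\liminf\omega_{n,F}(a_n)/b_n$ is a.s. a constant in $(0,\infty)$, where*
$$b_n^2=\ell_3^{\,d-1}\,\chi(4+1/\Delta_n)/\ell_2 .$$
*For $d=2$ one may take $b_n=(\ell_3/\ell_2)^{1/2}\log(4+1/\Delta_n)$.*

We do not identify the constants in (b) and (c).

**Proof.** All the lower limits are constant by the Hewitt–Savage law.

(b) For fixed $t$ let $\lambda_n^2=2\log\Delta_n+(4d-3)\log\log\Delta_n+t$. Then $\lambda_n\to\infty$ and $\lambda_n^2=O(L(a_n))=O(\log n)$. Inequality 2.1 gives $G(a_n,\lambda_n)\asymp e^{-t/2}\ell_2$ for large $n$. This is at most $\ell_2/2$ for large $t$, and at least $6\ell_2$ for large $-t$. Apply Lemma 3.1, whose error terms change $\lambda_n^2$ by $o(1)$.

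(a) The upper bound follows in the same way, after comparing $B_F$ with $M^{1/2}B$. For the lower bound take $\sigma^2<M$ and a cube $S$ on which $f\ge\sigma^2$. Let $x_n^2=2(1-\epsilon)\sigma^2a_n\log\Delta_n$. One of $\pm B_F(S)$ is nonnegative. Inequality 2.3 for $\pm B_F$, with $j=0$ and $z=x=x_n$, therefore yields
$$P(\omega(B_F,a_n)\le x_n)\le2\exp(-c\,\ell_2\Delta_n^{\epsilon/2})$$
for large $n$. Use Lemma 3.1(ii), and let $\epsilon\to0$ and $\sigma^2\to M$.

(c) By covariance comparison it suffices to estimate the probabilities for uniform $F$. Put $D_n=4+1/\Delta_n\asymp1/\Delta_n$ and $y_n=a_n/b_n^2$. From $\ell_2=N(a_n)/\Delta_n$ we get $\ell_3\asymp L(a_n)+\log D_n$. Hence, by (2.3),
$$cD_n(\log D_n)^{1-2d}\le y_n=\frac{(L(a_n)/\ell_3)^{d-1}}{\Delta_n\chi(D_n)}\le CD_n .$$
So $y_n\ge c$, and $\chi(4+y_n)\asymp\chi(D_n)$ by (2.4).

For fixed $t>0$, the level $tb_n$ corresponds to $\lambda=ty_n^{-1/2}$, and $N(t^2b_n^2)\sim t^{-2}\ell_2/\chi(D_n)$. If $\lambda\le\lambda_1$, Inequality 2.2 and repeated use of (2.4) give, for large $n$,
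$$c(2+|\log t|)^{-C}\le t^2G(a_n,\lambda)/\ell_2\le C(2+|\log t|)^{C},$$
with constants independent of $t$.

For small $t$ we always have $\lambda\le\lambda_1$, and thus $G\ge6\ell_2$. For a large $t$ we get $G\le\ell_2/2$ at all large $n$ with $\lambda\le\lambda_1$. At the other $n$ we have $\lambda>\lambda_1$, and $N(a_n)=O(\ell_2)$. Multiplying $t$ by a further constant then gives $G\le\ell_2/2$ there too, by the upper bound in Inequality 2.1.

Finally, $\delta_n=o(b_n)$, and $b_n\asymp b_{n_k}$ for $n_{k-1}<n\le n_k$. Lemma 3.1 completes the proof. □

We turn to the one-sided moduli. Suppose that $\Delta_n\to\infty$ and that
$$\frac{a_n\ell_2}{\log\Delta_n}\to\kappa\in[0,\infty],\qquad\frac{\log L(a_n)}{\log\Delta_n}\to\tau\in[0,\infty].\tag{3.2}$$
Put $\theta_0=1$ and $\theta_j=(1-j\tau)_+$ for $j\ge1$. A *face* is a degenerate rectangle $S\subset I^d$, of dimension $j(S)\in\{0,\dots,d-1\}$. Write $g_S$ for the average of $g$ over $S$ with respect to Lebesgue measure of that dimension. For bounded Borel $g$ define
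$$\Psi(g)=\sup_{S}\ \sup_{0<v\le1}\big\{v\,g_S+(v\,\theta_{j(S)}f_S)^{1/2}\big\},$$
$$\beta=\inf\Big\{\Psi(g):\ \int g=0,\ \int g^2/f\le\kappa\Big\}.$$
The functional $\Psi$ is convex and nonnegative, and $\Psi(0)=M^{1/2}$. Faces with $\theta_{j(S)}=0$ may be omitted, since some point of such a face has $g\ge g_S$.

**Theorem 3.2.** *Let $f$ be continuous and positive on $I^d$. Assume (1.2), $\Delta_n\to\infty$ and (3.2). Then, for either sign,*
$$\liminf_{n\to\infty}\frac{\omega^\pm_{n,F}(a_n)}{(2a_n\log\Delta_n)^{1/2}}=\beta\quad a.s.$$

**Proof.** By the symmetry of $B_F$ it suffices to treat $\omega^+$. Put $x_n=(2a_n\log\Delta_n)^{1/2}$. Fix $\epsilon<1$ with $1/\epsilon\in\mathbb N$. Then fix $\gamma$, with $1/\gamma\in\mathbb N$, such that $|f(s)-f(t)|\le\epsilon\min f$ whenever $\max_i|s_i-t_i|\le\gamma$. Below, constants multiplying $\epsilon^{1/2}$ depend only on $M$.

*Upper bound.* Let $\mathcal C$ be the union of the families $\mathcal C(i\epsilon a_n,\epsilon)$, $1\le i\le1/\epsilon$. Every $R$ with $|R|\le a_n$ lies in some $T\in\mathcal C$ with $|T|\le|R|+2\epsilon a_n$. Let $j[T]$ be the number of sides of $T$ of length at least $\gamma$. It is at most $d-1$ for large $n$.

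Let $K_n$ be the symmetric convex set defined by
$$\sup_{R\subset T}|X(R)|\le\big(2(\theta_{j[T]}+\epsilon)F(T)\log\Delta_n\big)^{1/2},\qquad T\in\mathcal C .$$
By (1.4), the count following (2.1), and the inequalities of Royen and Anderson,
$$-\log P(B_F\in K_n)\le C\ell_2\sum_{j<d}L(a_n)^{-j}\Delta_n^{1-\theta_j-\epsilon}=o(\ell_2).$$

Take $g$ as in the definition of $\beta$, and $0<t<1$. Put $h_n(R)=t(x_n/a_n)\int_Rg$. The Cameron–Martin cost of $h_n$ is
$$t^2a_n^{-1}\log\Delta_n\int g^2/f\le(t^2+o(1))\ell_2 .$$
Thus $P(B_F-h_n\in K_n)\ge(\log n)^{-t^2-o(1)}$.

On this event, every $R$ of volume $va_n$, $0<v\le1$, satisfies
$$B_F(R)/x_n\le tv\,g_R+\big((\theta_{j[R]}+\epsilon)(vf_R+2M\epsilon)\big)^{1/2}.$$
Collapse the sides of $R$ shorter than $\gamma$ to points. By Fubini's theorem one of the resulting faces $S$ has $g_S\ge g_R$, and all of them have $f_S\ge f_R-\epsilon$. The right side is therefore at most $\Psi(tg)+C\epsilon^{1/2}$. Also $\Psi(tg)\le t\Psi(g)+(1-t)M^{1/2}$. Apply Lemma 3.1(i), let $\epsilon\to0$ and $t\to1$, and minimize over $g$.

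*Lower bound.* Partition $I^d$ into cubes $Q$ of side $\gamma$, and put
$$g^{(n)}=\sum_Q\frac{a_nB_n(Q)}{x_n|Q|}1_Q .$$
Then $\int g^{(n)}=0$. The finite-dimensional law of the iterated logarithm gives $\limsup\sum_QB_n(Q)^2/(2F(Q)\ell_2)\le1$ a.s. Hence
$$\limsup\int (g^{(n)})^2/f\le(1+\epsilon)\kappa\quad\text{a.s.}$$
If $\kappa>0$, then $(1-\epsilon)g^{(n)}$ eventually satisfies the constraints defining $\beta$. If $\kappa=0$, then $g^{(n)}\to0$ uniformly. In both cases
$$\liminf\Psi(g^{(n)})\ge\beta-\epsilon M^{1/2}\quad\text{a.s.}\tag{3.3}$$

We next reduce $\Psi$ to finitely many tests. The uniform law on a side of a face $S$ gives weights to the grid intervals. These weights are a mixture of uniform weights on runs of intervals, each run having endpoints within $\gamma$ of those of the side. So there is a rectangle $S^*$, made of grid cubes and with endpoints within $\gamma$ of those of $S$, such that $g^{(n)}_{S^*}\ge g^{(n)}_S$.

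The least average $\sigma^2$ of $f$ over the sections of $S^*$ parallel to $S$ is at least $f_S-\epsilon$. If $g^{(n)}_{S^*}\ge0$, raise $v$ to $1$. Otherwise round $v$ down to a multiple of $\epsilon$. By (3.3), a.s. for all large $n$, one of finitely many tests satisfies
$$v\,g^{(n)}_{S^*}+\sigma(v\theta_j)^{1/2}\ge\beta':=\beta-C\epsilon^{1/2},\qquad\theta_j>0.\tag{3.4}$$
We may assume $\beta'>0$, so that $v>0$.

Fix a test and $0<b<\beta'$. Apply Inequality 2.3 to $S^*$ with
$$a=va_n,\qquad x=bx_n,\qquad z=\big(\sigma(v\theta_j)^{1/2}-\beta'+b\big)_+\,x_n,$$
and with a sufficiently small error parameter. The argument of $\bar\Phi$ is then at most $(2(\theta_j-\delta)\log\Delta_n)^{1/2}$ for some $\delta>0$. Since $\theta_j>0$, we have $N(a_n)L(a_n)^{-j}=\ell_2\Delta_n^{\theta_j+o(1)}$. So (3.4) and $\omega^+(B_n,a_n)\le bx_n$ hold together with probability at most $\exp(-\ell_2\Delta_n^{\delta/2})$ for large $n$.

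These probabilities are summable along $(n_k)$. By Lemma 3.1(ii) the liminf is at least $b$. Let $b\to\beta'$ and $\epsilon\to0$. □

## 4. Brief outline of consequences

### 4.1. The one-sided constant

If $\kappa=0$ or $f\equiv1$, testing points with $v=1$ gives $\beta=M^{1/2}$. For $d=1$ the condition $\Delta_n\to\infty$ forces $\kappa=0$.

In every other case $\beta<M^{1/2}$. Indeed, $g=(1-f)/2$ has $\Psi(g)\le1$, because $(vf_S)^{1/2}\le(1+vf_S)/2$. A small multiple $tg$ satisfies the constraints, and $\Psi(tg)\le t+(1-t)M^{1/2}<M^{1/2}$.

When $\kappa=\infty$ we even have $\beta\le1$ for every positive continuous density. Thus the uniform law, which minimizes the two-sided constant, maximizes the one-sided constant.

If $\kappa=\infty$ and $\tau\ge1$, only points matter. Maximizing over $v$ shows that, for $b>0$, $\Psi(g)\le b$ exactly when $g\le u_b$, where
$$u_b=\begin{cases}b-f^{1/2},&f\le4b^2,\\ -f/(4b),&f>4b^2.\end{cases}$$
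So $\beta$ is the unique root of $\int u_b=0$. It equals $\int f^{1/2}$ whenever $M^{1/2}\le2\int f^{1/2}$. This holds for $M\le2$, since $\int f^{1/2}\ge M^{-1/2}$.

For the sequence in (1.3) we have $\Delta_n\sim\ell_3^{d-1-\alpha}$, $\kappa=\infty$ and $\tau=1/(d-1-\alpha)>1$. Together with Theorem 3.1(a), this proves (1.3).

### 4.2. The limsup in case (a)

If $c_0>0$ in (1.1), then $\log\Delta_n\sim c_0\ell_2$. Theorem 3.1(a) gives the lower limit $(2c_0M)^{1/2}$ in that normalization, so the limsup is not a limit in any dimension.

### 4.3. The critical exponents in case (e)

Let $k\ge2$ be an integer and $a_n=n^{-k/(k-1)}$. ER show that $\limsup n^{1/2}\omega_{n,F}(a_n)=k$ a.s. These are exactly the exponents for which they do not obtain a limit.

**Proposition 4.1.** *Let $f$ be continuous. Then $n^{1/2}\omega_{n,F}(n^{-k/(k-1)})\to k$ a.s. if and only if $d\ge2$.*

**Proof.** Up to $o(1)$, the statistic is the largest number of observations in a rectangle of volume at most $a_n$. Among $m$ observations, let $Y$ count the $k$-subsets whose bounding rectangle has volume at most $a$, where $a\asymp m^{-k/(k-1)}$.

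For uniform points this volume is a product of $d$ independent $\mathrm{Beta}(k-1,2)$ variables. It is therefore at most $a$ with probability $\asymp a^{k-1}L(a)^{d-1}$. The same order holds under $F$, since $f$ is bounded above, and bounded away from zero on some cube. Hence $EY\asymp(\log m)^{d-1}$.

A new observation spans a rectangle of volume at most $a$ with a given point with probability $O(aL(a)^{d-1})=o(1/m)$. So the joint probabilities over pairs of distinct overlapping $k$-subsets sum to $o(EY)$. By Chebyshev's inequality, $P(Y=0)\le C(\log m)^{1-d}$.

For $d\ge2$ apply this to the two halves of $X_1,\dots,X_{2^i}$, with $a=a_{2^{i+1}}$. Both counts vanish with probability $O(i^{-2})$. Thus a.s., for all large $i$ and $2^i\le n\le2^{i+1}$, some rectangle of volume at most $a_n$ contains $k$ of the first $n$ observations.

For $d=1$, $EY$ is bounded, and the products of the probabilities over overlapping pairs sum to $O(1/m)$. Poisson approximation (Arratia, Goldstein and Gordon (1989, Theorem 1)) gives $P(Y=0)=e^{-EY}+o(1)$. Hence the liminf is at most $k-1$ with positive probability, and a.s. by the Hewitt–Savage law. □
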